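# A Square-Root Law for the Worst-Case Cost of Packet Dropouts in Single-Hop Networked Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much random packet dropouts can shorten the transmission interval that emulation guarantees for a networked control system. We assume that a lost packet leaves the network-induced error unchanged, that the closed loop satisfies linear-growth and $\mathcal L_2$-gain conditions, and that the dropout-free protocol has a Lyapunov function with contraction factor $\rho<1$ and global Lipschitz constant $M$. We first show that protocols which reset or forward errors tolerate every failure probability $P_{\rm f}<1$. On a single-hop network with $\ell$ nodes, the guaranteed interval shrinks by a factor of order at most $1+\sqrt\ell\,P_{\rm f}/(1-P_{\rm f})$. We then construct a protocol and a second-order linear plant that attain this factor: at all longer transmission periods the state is almost surely unbounded. The two bounds match up to constants depending only on $M$, for all $P_{\rm f}<1$, $\ell\ge3$, $M>1$ and $1-\rho\le (M-1)/(600M\ell)$. The stability bound extends to multi-hop networks, and its order is also attained on a line of relays.

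## 1. Introduction

In a networked control system (NCS), sensors and actuators share a channel, and a scheduling protocol decides which of them transmits. The emulation approach designs the controller without the network and then bounds the maximum allowable transmission interval (MATI) [2, 3, 4]. The protocol enters this bound only through a Lyapunov function $W$ that contracts by a factor $\rho$ at each transmission.

Random dropouts have been added to this framework in two ways. The first estimates the time needed to serve every node [6, 7]. It suits random access, but not protocols in which access depends on the errors. The second estimates the expected change of a Lyapunov function; see [5, 6, 7, 1]. Ren, Wang, Pan, Sun, Teel and Nešić [1] let $W$ grow by a factor $\lambda\ge1$ at a failure. With success and failure probabilities $P_{\rm s}$ and $P_{\rm f}$, they obtain stability in probability and an explicit MATI provided that

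$$\rho^2P_{\rm s}+\lambda^2P_{\rm f}<1. \tag{1}$$

Their Proposition 3 likewise carries a deterministic protocol over to a stochastic channel when $P_{\rm f}$ is small enough. For round-robin (RR) on $\ell$ nodes, their Proposition 5 needs $P_{\rm f}<1/(\ell^2-\ell+1)$.

The criteria in [6, Proposition 5.3] and [7, Lemma 2] correspond to $\lambda=1$ and impose no threshold on $P_{\rm f}$. That value is valid when $W$ does not depend on the transmission counter, as for try-once-discard (TOD). It is unavailable in general, even for RR (Proposition 1 below).

This leaves two questions. Is the threshold on $P_{\rm f}$ real? If it is not, how much can dropouts cost a protocol that is known only to work well without them? We answer both under Assumptions 1 and 2 below, when failures leave the error unchanged.

* **There is no threshold for protocols that reset or forward errors.** Theorem 1 gives an explicit MATI for every $P_{\rm f}<1$.
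* **The worst single-hop cost has order $1+\sqrt\ell\,P_{\rm f}/P_{\rm s}$.** Theorem 2 gives a matching example in the parameter range stated in the abstract. RR and TOD lose at most a factor of order $1/P_{\rm s}$, so the two standard protocols do not reveal the factor $\sqrt\ell$.

The match is in order only. The numerical constants are far apart and have not been optimized.

Sections 2 and 3 give the notation and the model. Section 4 constructs a Lyapunov function for the protocol with dropouts. Section 5 states the main results, and Section 6 builds the worst-case example. Section 7 treats specific networks, and Section 8 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\imath$. The Clarke derivative of $V$ at $x$ in direction $f$ is $V^\circ(x;f)$. Probability and expectation are $\mathbf P$ and $\mathbf E$. We abbreviate $q:=P_{\rm f}\in[0,1)$ and $p:=P_{\rm s}=1-q$.

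We use the maximal inequality $\mathbf P\{\sup_kX_k\ge\beta\}\le \mathbf EX_0/\beta$ for nonnegative supermartingales. We also use the strong law for bounded martingale differences and the ergodic theorem.

**Definition 1.** A system with state $z$ is *uniformly globally asymptotically stable in probability (UGASp)* if the following hold for all solutions.

1. For each $\varepsilon,\eta>0$ there is $\delta>0$, and for each $\delta,\eta>0$ there is $\varepsilon>0$, such that $|z(0)|\le\delta$ implies $\mathbf P\{\sup_{t\ge0}|z(t)|\le\varepsilon\}\ge1-\eta$.
2. For each $\varepsilon,\eta,\delta>0$ there is $T$ such that $|z(0)|\le\delta$ implies $\mathbf P\{\sup_{t\ge T}|z(t)|\le\varepsilon\}\ge1-\eta$.

## 3. Stochastic Hybrid Model

### 3.1. Closed loop and channel

Let $x$ collect the plant and controller states, and let $e$ be the network-induced error. The transmission times are deterministic, with $t_0=0$ and $0<\tau_{\rm miati}\le t_{i+1}-t_i\le\tau_{\rm mati}$. We call $i\ge1$ a *slot*. The state $z=(x,e)$ obeys

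$$\dot x=f(x,e),\qquad \dot e=g(x,e),\qquad e(t_i^+)=\begin{cases}h(i,e(t_i)),&\upsilon_i=1,\\ e(t_i),&\upsilon_i=0.\end{cases} \tag{2}$$

Here $f$ and $g$ are continuous, $h$ is Borel, and $x$ does not jump. As in [1], the counter $i$ advances whether or not the packet arrives. Slot $i$ is *good* if $\upsilon_i=1$ and *bad* otherwise.

The variables $\upsilon_i$ are adapted to a filtration $(\mathfrak F_i)$, and the solution before the jump at $t_i$ is $\mathfrak F_{i-1}$-measurable. We assume

$$\mathbf P\{\upsilon_i=0\mid\mathfrak F_{i-1}\}\le q. \tag{3}$$

This allows node-dependent and Markov dropouts whose conditional failure probabilities are at most $q$. All our instability examples use the *Bernoulli channel*, where the $\upsilon_i$ are independent and $\mathbf P\{\upsilon_i=0\}=q$.

### 3.2. Assumptions

Fix a norm $\|\cdot\|$ on the error space.

**Assumption 1.** There are constants $L\ge0$ and $\gamma>0$, a continuous $H\ge0$, a continuous positive definite $\varrho$, and a locally Lipschitz $V$ lying between two $\mathcal K_\infty$ functions of $|x|$, such that

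$$\|g(x,e)\|\le L\|e\|+H(x),\qquad V^\circ(x;f(x,e))\le-\varrho(x)-H^2(x)+\gamma^2\|e\|^2 .$$

**Assumption 2.** There are constants $\rho\in[0,1)$ and $M\ge1$ and a function $W$, with $W(i,0)=0$, such that

$$\|e\|\le W(i,e),\qquad |W(i,e)-W(i,e')|\le M\|e-e'\|,\qquad W(i+1,h(i,e))\le\rho W(i,e).$$

Linear growth of $g$ and a globally Lipschitz $W$ are the usual means of verifying Assumptions 2–4 of [1], and they are more restrictive than those assumptions. Neither of our two assumptions involves dropouts.

The last assumption describes what a transmission does to the error.

**Assumption 3.** There is a norm $\Phi\le\Lambda\|\cdot\|$ such that

$$\|h(i,e)\|\le\|e\|,\qquad \Phi(h(i,e))+\|e-h(i,e)\|\le\Phi(e).$$

The second inequality is Caristi's condition from fixed-point theory [9].

We call a protocol *single-hop with $\ell$ nodes* if $e$ has $\ell$ blocks and $h(i,e)$ sets one block to zero. The block may depend on $(i,e)$ in any Borel way. For such protocols we always take $\|\cdot\|=|\cdot|$. Assumption 3 then holds automatically, with

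$$\Phi(e)=\sum_l|e_l|,\qquad \Lambda=\sqrt\ell .$$

## 4. Stochastic Scheduling Protocols

### 4.1. The limit of a constant failure factor

A better choice of $W$ cannot remove the threshold in (1).

**Proposition 1.** *Let $h$ be RR on $\ell\ge2$ nodes. Let $W$ lie between two $\mathcal K_\infty$ functions of $|e|$ and satisfy*

$$W(i+1,h(i,e))\le\rho W(i,e),\qquad W(i+1,e)\le\lambda W(i,e),$$

*where $0\le\rho<1\le\lambda$. Then $\lambda\rho^{\ell-1}\ge1$. In particular $\lambda>1$, and (1) fails for every $q\ge1/\ell$.*

**Proof.** Take $e\ne0$ supported on one node. In $\ell-1$ of every $\ell$ slots we have $h(i,e)=e$. Hence $W(1+k\ell,e)\le(\lambda\rho^{\ell-1})^kW(1,e)$ for all $k$. The left side is bounded away from zero, so $\lambda\rho^{\ell-1}\ge1$. For $q\ge1/\ell$, the weighted arithmetic–geometric mean inequality gives

$$p\rho^2+q\lambda^2\ge(\rho^p\lambda^q)^2\ge(\lambda\rho^{\ell-1})^{2/\ell}\ge1.\qquad\blacksquare$$

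### 4.2. A Lyapunov function for every failure probability

A failure can raise $W$ only in proportion to the update that was attempted. A success lowers $\Phi$ in proportion to the same update. A suitable multiple of $\Phi$ therefore pays for the failures.

**Proposition 2.** *Let Assumptions 2 and 3 hold. Define*

$$c:=\frac{2Mq}{p},\qquad B:=M+c\Lambda,\qquad \sigma:=1-\frac{1-\rho}{2B},$$

$$Y(i,e):=W(i,e)+c\,\Phi(e)+B\|e\| .$$

*Then $Y(i,\cdot)$ is $2B$-Lipschitz and $(B+1)\|e\|\le Y(i,e)\le2B\|e\|$. Moreover, for every $q'\in[0,q]$,*

$$(1-q')\,Y^2(i+1,h(i,e))+q'\,Y^2(i+1,e)\le\sigma^2Y^2(i,e). \tag{4}$$

**Proof.** The Lipschitz constant and the two-sided bound follow from the definitions. Put

$$r:=\|e-h(i,e)\|,\qquad Z:=\rho W(i,e)+c\,\Phi(e)+B\|e\|.$$

Assumption 2 gives $W(i+1,e)\le\rho W(i,e)+Mr$. Together with Assumption 3, we get

$$0\le Y(i+1,h(i,e))\le Z-cr,\qquad Y(i+1,e)\le Z+Mr .$$

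Since $q'\le q$ and $pc=2qM$, the left side of (4) is at most

$$p(Z-cr)^2+q(Z+Mr)^2=Z^2-qMr\,\big[2Z-(2c+M)r\big].$$

Assumption 3 gives $r\le\Phi(e)$ and $r\le2\|e\|$. As $B\ge M$, the bracket is nonnegative. Finally $W\ge\|e\|\ge Y/(2B)$, so $Z=Y-(1-\rho)W\le\sigma Y$. ∎

Assumption 3 cannot be omitted.

**Example 1.** Let $e$ be scalar, and call it *aligned* in slot $i$ if $(-1)^ie\ge0$. Put $h=-\rho e$ and $W=|e|$ if $e$ is aligned. Otherwise put $h=\rho Me$ and $W=M|e|$. The output of $h$ is aligned in the next slot, so Assumption 2 holds.

Take $f=-x$, $g=0$, $e(0)\neq0$ and the Bernoulli channel. Each failure reverses alignment. After the first success, each success therefore multiplies $|e|$ by $\rho M$ if it follows an odd number of failures, and by $\rho$ otherwise. The first case has probability $q/(1+q)$. If $\rho M^{q/(1+q)}>1$, then $|e|\to\infty$ almost surely, however fast the network transmits. ◁

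## 5. Stability Analysis

**Theorem 1.** *Let Assumptions 1–3 hold, and let the channel satisfy (3) with $q<1$. Then (2) is UGASp whenever*

$$\tau_{\rm mati}\le\tau^\circ:=\frac{1-\rho}{4M(L+\gamma)\,(1+2\Lambda q/p)} . \tag{5}$$

**Proof.** See Appendix A. ∎

When (1) holds, the bound of [1] may be larger than (5). The advantage of (5) is that it applies for every $q<1$. The next theorem shows that its order cannot be improved.

**Theorem 2.** *Let $\ell\ge3$, $M>1$, $\Gamma>0$ and*

$$0<1-\rho\le\frac{M-1}{600M\ell}. \tag{6}$$

*There is a single-hop protocol with $\ell$ nodes that satisfies Assumption 2 with these $\rho$ and $M$. There is also a second-order linear time-invariant plant, with static feedback and zero-order holds, that satisfies Assumption 1 with $L+\gamma=\Gamma$. Together they have the following property.*

*Take the Bernoulli channel with any $q\in[0,1)$, and periodic transmissions $t_i=i\tau$ with*

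$$\tau\ge\frac{C_M(1-\rho)}{\Gamma\,(1+\sqrt\ell\,q/p)},\qquad C_M:=\frac{4\cdot10^6\,M}{M-1}. \tag{7}$$

*Then every solution with $x(0)\ne0$ and $e(0)=0$ is almost surely unbounded.*

**Proof.** See Section 6. ∎

The plant and the protocol do not depend on $q$ or $\tau$.

Fix $\ell,\rho,M,\Gamma$ and $q$. Consider all single-hop systems with $\ell$ nodes that satisfy (3) and Assumptions 1 and 2 with $L+\gamma\le\Gamma$. Let $\tau_{\rm wc}$ be the supremum of those $T$ for which all these systems are UGASp whenever $\tau_{\rm mati}\le T$. The two theorems give the following.

**Corollary 1.** *If $\ell\ge3$, $M>1$ and (6) holds, then for every $q\in[0,1)$,*

$$\frac1{8M}\cdot\frac{1-\rho}{\Gamma(1+\sqrt\ell\,q/p)}\ \le\ \tau_{\rm wc}\ \le\ C_M\cdot\frac{1-\rho}{\Gamma(1+\sqrt\ell\,q/p)} .$$

**Remark 1.** Condition (6) covers all feasible contraction rates up to a factor depending on $M$. To see this, start from an error whose blocks have equal norms. After $k=\lfloor\ell/2\rfloor$ transmissions, at least half of its squared norm remains. Assumption 2 then forces $M\rho^k\ge1/\sqrt2$. Hence every single-hop protocol satisfying that assumption has $1-\rho\le\ln(\sqrt2M)/\lfloor\ell/2\rfloor$. □

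## 6. A Worst-Case Protocol

The protocol polls about $\ell$ nodes in about $\sqrt\ell$ frames. It abandons a frame when a node already polled in that frame still has a large error. The node that closes the loop may transmit only when nearly all the others are up to date.

Without dropouts, interrupting most frames requires a perturbation comparable to the whole error, so the protocol is robust. A lossy channel interrupts them at no cost to the plant.

### 6.1. Construction

Let $D:=\lfloor\sqrt{\ell-2}\rfloor$ and $n:=D^2$. Then $\ell\le(D+1)^2+1\le5D^2$. Number the nodes $0,\dots,\ell-1$, each with error in $\mathbb C$.

* Node $0$ is the *main node*.
* Nodes $1,\dots,n$ are *monitors*. They are split into $D$ *frames* of $D$ consecutive nodes.
* The remaining nodes are *spare*. There is at least one.

Given $e$, monitor $j$ is called

$$\textit{urgent}\ \text{ if }\ |e_j|>\frac{|e_0|}{D},\qquad\qquad \textit{stale}\ \text{ if }\ |e_j|\ge\frac{|e_0|}{4D}.$$

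Fix an integer $K\ge\ell$. *Round* $k\ge1$ consists of the slots $(k-1)K+j$ with $1\le j\le K$. Its $j$-th slot is assigned as follows.

* **(R1)** If $j\le n$, the slot goes to monitor $j$, with one exception. Monitor $j$ is refused if it is not urgent and some earlier monitor of its frame is stale.
* **(R2)** If $n<j<\ell$, the slot goes to spare node $j$.
* **(R3)** If $j=K$ and $4$ divides $k$, the slot goes to the main node, unless at least $n/16$ monitors are stale.
* **(R4)** Every slot left unassigned goes to spare node $\ell-1$.

These rules define a single-hop protocol $h$.

### 6.2. The protocol without dropouts

We first study the perturbed recursion

$$e(i+1)=h(i,e(i))+\zeta(i). \tag{8}$$

**Claim 1.** *For any starting slot $i_0$ and any $e(i_0)$,*

$$|e(i_0+6K)|\le100\Delta,\qquad \Delta:=\sum_{i=i_0}^{i_0+6K-1}|\zeta(i)| .$$

**Proof.** The window contains a complete round whose index is divisible by $4$, followed by at least $K$ further slots. Let $i_1$ be the last slot of that round. Let $\Delta_1$ be the sum of $|\zeta(i)|$ over its other slots, and let $N:=|e_0(i_1)|$. We show that

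$$N\le69\Delta_1\quad\text{if the main node is refused in slot } i_1. \tag{9}$$

We may assume $N>\Delta_1$. Throughout the round, $|e_0|\ge N-\Delta_1$. So any stale monitor has error at least $\theta:=(N-\Delta_1)/(4D)$.

Call a frame *broken* if one of its monitors is refused in this round. At the first refusal, an earlier monitor of the frame is stale although it was reset in its own slot. The perturbations during that frame therefore have total norm at least $\theta$. Hence at most $\Delta_1/\theta$ frames are broken, and they contain at most $D\Delta_1/\theta$ monitors.

All other monitors were reset in this round. In slot $i_1$, their joint error is a sum of coordinate projections of the $\zeta(i)$, so it has norm at most $\Delta_1$. At most $(\Delta_1/\theta)^2$ of them are stale.

Put $\chi:=\Delta_1/(D\theta)=4\Delta_1/(N-\Delta_1)$. Refusal of the main node gives $n/16\le n(\chi+\chi^2)$. Thus $\chi\ge1/17$, which proves (9).

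Whether or not the main node is refused, we now have $|e_0(i)|\le69\Delta$ for $i_1<i\le i_0+6K$.

Every other node has its own slot among the last $K$ slots. In that slot a spare node is reset. A monitor is either reset or not urgent, so it retains an error of at most $69\Delta/D$. The retained errors have joint norm at most $69\Delta$, and later perturbations add at most $\Delta$. The total is at most $\sqrt{69^2+70^2}\,\Delta\le100\Delta$. ∎

**Proposition 3.** *For every $M>1$, the protocol satisfies Assumption 2 with $1-\rho=(M-1)/(600MK)$.*

**Proof.** Put $G:=600K$, and start (8) in slot $i$. For $k<i+6K$, the inequality $|h(k,e)|\le|e|$ gives $|e(k)|\le|e(i)|+\sum_{i\le s<k}|\zeta(s)|$. For later $k$, Claim 1 applies. Each perturbation, and the initial value, enters at most $6K$ of these bounds. Therefore

$$\sum_{k\ge i}|e(k)|\le G\Big(|e(i)|+\sum_{k\ge i}|\zeta(k)|\Big). \tag{10}$$

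Following Willems's construction of available storage [10], define

$$S(i,e):=\sup\Big\{\frac1G\sum_{k\ge i}|e(k)|-|e(i)-e|-\sum_{k\ge i}|\zeta(k)|\Big\}.$$

The supremum is over all initial values $e(i)$ and all summable $\zeta$.

By (10), $S(i,e)\le|e|$. The choice $e(i)=e$, $\zeta=0$ gives $S\ge0$. As a supremum of $1$-Lipschitz functions, $S(i,\cdot)$ is $1$-Lipschitz.

Any trajectory starting in slot $i+1$ can be extended backwards by setting $e(i)=e$ and $\zeta(i)=e(i+1)-h(i,e)$. This gives

$$S(i,e)\ge|e|/G+S(i+1,h(i,e)).$$

Set $W:=|e|+(M-1)S$. Then $W$ is $M$-Lipschitz, $|e|\le W\le M|e|$, and

$$W(i+1,h(i,e))\le W(i,e)-\frac{M-1}{G}|e|\le\Big(1-\frac{M-1}{MG}\Big)W(i,e).\qquad\blacksquare$$

### 6.3. The protocol with dropouts

Take $x\in\mathbb C$ and

$$\dot x=u,\qquad u=-(1+\imath)\hat y_0,\qquad y_0=x,\qquad y_1=\dots=y_n=x/D. \tag{11}$$

The spare outputs are zero. Each $\hat y_j$ is held between successful transmissions, and $e_j=\hat y_j-y_j$. Then

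$$f=-(1+\imath)(x+e_0),\qquad |g|=\sqrt2\,|f|\le2|e|+2|x| .$$

For $V=\frac92|x|^2$ we have

$$\dot V\le-9|x|^2+9\sqrt2\,|x||e|\le-\tfrac12|x|^2-(2|x|)^2+9|e|^2 .$$

So Assumption 1 holds with $L=2$ and $\gamma=3$.

Let $t_i=i\tau$ and $e(0)=0$, and use the Bernoulli channel. A node is *served* when it is assigned a good slot. A *renewal* is a slot in which the main node is served. We also count $i=0$ as a renewal. All renewals are multiples of $4K$.

**Proposition 4.** *Suppose $x\ne0$ at a renewal, and let $R\le\infty$ be the number of rounds until the next one. Conditionally on the entire past,*

$$\mathbf P\Big\{R\ge\frac{1+Dq/p}{128}\Big\}\ge\frac14 .$$

**Proof.** Since $R\ge4$, we may assume $q>0$. Renumber the slots so that the renewal is slot $0$. Let $x_*$ be the state there, and put $v:=-(1+\imath)x_*\ne0$.

Consider the auxiliary evolution in which the main node is never served again. It agrees with the true evolution until the next renewal. Its monitor errors depend on the channel only through the monitors' own slots. In slot $s$,

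$$e_0=-s\tau v,\qquad e_j=\frac{\tau v}{D}(a_j-s),\qquad a_j:=\frac{D\hat y_j-x_*}{\tau v}.$$

The initial values $a_j\in\mathbb C$ are arbitrary. Serving monitor $j$ in slot $s$ sets $a_j=s$, and otherwise $a_j$ is constant. Monitor $j$ is urgent exactly when $|a_j-s|>s$, and stale exactly when $|a_j-s|\ge s/4$.

**Step 1: Marked monitors.** Let $b:=\lfloor1/p\rfloor$. Since $1/(b+1)<p\le1/b$, we have $q^b\le1/2$ and $q^{b-1}\ge1/3$.

Call a monitor *marked* if both of the following hold:

* its own slot is good in at least one of the rounds $1,\dots,b$;
* its own slot is bad in each of the $b-1$ rounds $3b+1,\dots,4b-1$.

The monitors are marked independently, each with probability $\pi_0=(1-q^b)q^{b-1}\ge1/6$.

Let $j$ be marked. In its first good slot $s$, it is either not urgent or served. In both cases $|a_j-s|\le s$ afterwards. This inequality is preserved when $s$ increases and when $j$ is served. So $j$ is never urgent after round $b$, and $|a_j|\le2bK$ at the end of that round.

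Any further service before round $4b$ takes place by round $3b$. At the start of round $4b$ we therefore have $|a_j|\le(3b-1)K+j$. For every $s\ge(4b-1)K+j$, this bound is at most $3s/4$.

Thus, from its own slot in round $4b$ onwards, a marked monitor is stale and not urgent until it is served.

**Step 2: Few marked monitors are served per round.** Call a marked monitor *waiting* if it has not been served since round $4b$ began. Fix a round $k\ge4b$ and a frame. List, in order, the monitors of that frame that are waiting when the round starts. The list is determined by the earlier rounds.

If a listed monitor has a bad slot, it stays stale for the rest of the frame. Rule (R1) then refuses every later monitor on the list. So the number of listed monitors served is at most the length of the initial run of good slots on the list. Its conditional mean is at most $p+p^2+\dots=p/q$.

Put $m:=\lfloor Dq/(128p)\rfloor$. The expected number of marked monitors served in rounds $4b,\dots,4b+m-1$ is at most $mDp/q\le n/128$. By Markov's inequality, this number exceeds $n/16$ with probability at most $1/8$.

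**Step 3: The main node waits.** Let $\mathcal E$ be the event that the last slots of the $b-1$ rounds $4,8,\dots,4(b-1)$ are all bad. It has probability $q^{b-1}\ge1/3$, it is independent of the monitors' slots, and it implies $R\ge4b$.

If $D<32$, this is enough, because

$$4b\ge\frac2p\ge\frac{D}{128p}\ge\frac{1+Dq/p}{128}.$$

Now let $D\ge32$. Since $\pi_0-1/8\ge\pi_0/4$, Chebyshev's inequality shows that fewer than $n/8$ monitors are marked with probability at most $16/(n\pi_0)\le96/n<1/8$.

Combining this with Step 2, with probability at least $3/4$ there are at least $n/16$ waiting monitors at the end of each of the rounds $4b,\dots,4b+m-1$. These monitors are stale, so the main node gets no slot in those rounds. Intersecting with $\mathcal E$, we obtain with probability at least $1/4$

$$R\ge4b+m\ge\frac{1+Dq/p}{128}.\qquad\blacksquare$$

### 6.4. Proof of Theorem 2

First consider (11) with

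$$\tau\ge\frac{860}{K(1+\sqrt\ell\,q/p)} . \tag{12}$$

Since $\sqrt\ell\le\sqrt5D$ and $384\sqrt5<860$, we have $K\tau(1+Dq/p)/128\ge3$.

Let $x_k$ be the state at the $k$-th renewal, and let $T_k$ be the time until the next one. Then

$$x_{k+1}=\big(1-(1+\imath)T_k\big)x_k,\qquad |x_{k+1}|^2=(1-2T_k+2T_k^2)\,|x_k|^2 .$$

The last factor is always at least $1/2$, so $x_k\ne0$ for all $k$. It is at least $13$ when $T_k\ge3$.

On paths with finitely many renewals, $x$ eventually moves with constant nonzero velocity and is unbounded.

Let $I_k$ be the indicator of $T_k\ge3$, with $I_k:=1$ once renewals have ceased. By Proposition 4, $I_k$ has conditional mean at least $1/4$ given the past at the $k$-th renewal. The strong law for martingale differences gives $\liminf_k k^{-1}\sum_{j<k}I_j\ge1/4$ almost surely. On almost every path with infinitely many renewals, therefore,

$$\liminf_{k\to\infty}\frac1k\ln|x_k|^2\ge\frac14\ln13-\frac34\ln2=\frac14\ln\frac{13}{8}>0 .$$

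So $x$ is almost surely unbounded.

It remains to match the parameters. Take

$$K:=\Big\lfloor\frac{M-1}{600M(1-\rho)}\Big\rfloor .$$

By (6), $K\ge\ell\ge3$, and hence $K\ge(M-1)/(800M(1-\rho))$. Proposition 3 gives Assumption 2 with the required $\rho$ and $M$.

Replace the plant by $\dot x=\omega u$ with $\omega:=\Gamma/5$. After multiplying $V$ and $H$ by $\omega$, Assumption 1 holds with $L+\gamma=5\omega=\Gamma$. Condition (12) now applies to $\omega\tau$. It follows from (7), because $5\cdot860\cdot800<4\cdot10^6$. ∎

## 7. Case Study: Specific Networks

### 7.1. Ethernet-like networks

For RR, let $k_l(i)\in\{0,\dots,\ell-1\}$ be the number of slots until the next turn of node $l$. For $a\ge1$, put

$$W_a^2(i,e):=\sum_l\Big(a+\frac{k_l(i)}{\ell}\Big)|e_l|^2 .$$

A success lowers $W_1^2$ by at least $|e|^2/\ell$. So Assumption 2 holds with $M=\sqrt2$ and $1-\rho=1/(4\ell)$. Theorem 1 therefore removes the restriction $q<1/(\ell^2-\ell+1)$ from [1, Proposition 5].

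RR is far from the worst case. For $a=1/p$, the expected new weight of the attempted node is at most $q(a+1-1/\ell)\le a-1/\ell$. Every other weight falls by $1/\ell$. Hence $W_a^2$ contracts in expectation by the factor $1-p/(2\ell)$. The weights differ by a factor of at most $2$, so the argument of Appendix A gives a MATI of order $p/(\ell(L+\gamma))$. For TOD, the same order follows from [1].

Now take the protocol of Section 6 with $K=\ell$ and $M=2$. Its dropout-free guarantee has the same order as those of RR and TOD. Yet for fixed $q\in(0,1)$, it loses stability at a period of order $\ell^{-3/2}$, on a plant where RR and TOD tolerate periods of order $\ell^{-1}$.

### 7.2. WirelessHART networks

Suppose a signal $y=z_0$ passes through buffers $z_1,\dots,z_d=\hat y$, and let $e_k:=z_k-z_{k-1}$. A success on link $k$ adds $e_k$ to $e_{k+1}$, if $k<d$, and sets $e_k$ to zero.

More generally, arrange the error blocks in rooted trees. A *move* adds one block to its parent, if it has one, and sets that block to zero. Each WirelessHART update matrix of [8], as displayed in [1, Section 6], is a composition of at most two moves.

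Let $\delta_j$ count the blocks on the path from block $j$ to its root, including both ends. Let $d_{\mathcal T}$ be the largest $\delta_j$ in the tree $\mathcal T$. Define

$$\|e\|^2:=\sum_{\mathcal T}\Big(\sum_{j\in\mathcal T}|e_j|\Big)^2,\qquad \Phi(e):=\sum_j(2\delta_j-1)|e_j| .$$

No move increases $\|e\|$. Moving block $j$ displaces $e$ by $2|e_j|$, or by $|e_j|$ at a root, and lowers $\Phi$ by at least that amount. By the triangle inequality, every protocol whose updates are compositions of moves satisfies Assumption 3. The Cauchy–Schwarz inequality gives the constant

$$\Lambda^2=\sum_{\mathcal T}(2d_{\mathcal T}-1)^2 .$$

Under Assumptions 1 and 2, Theorem 1 thus covers these networks for every $q<1$. On a line, the ordinary cyclic schedule attains the order of (5).

**Proposition 5.** *Consider a line of $d$ links and an integer $K\ge d$. Let link $k$ use the slots $i\equiv k\pmod K$, and let the other slots be idle. Fix $\Gamma>0$ and the Bernoulli channel with $q<1$, and put*

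$$\tau_1:=\frac{1}{K\Gamma(1+dq/p)} .$$

1. *Every system satisfying Assumption 1 with $L+\gamma\le\Gamma$ is UGASp for $\tau_{\rm mati}\le\tau_1/128$.*
2. *For one such system, with a nonlinear plant, periodic transmissions with $\tau=73\tau_1/8$ give $|x(t)|\to\infty$ almost surely whenever $x(0)\ne0$ and $e(0)=0$.*

**Proof.** *Item 1.* Let $e(k)$ be the dropout-free solution of the protocol recursion from $(i,e)$. It is linear in $e$, nonincreasing in norm, and has at most $2K$ nonzero terms. Hence

$$W(i,e):=\|e\|+\frac1{2K}\sum_{k\ge i}\|e(k)\|$$

satisfies Assumption 2 with $M=2$ and $1-\rho=1/(4K)$. Apply Theorem 1 with $\Lambda=2d-1$.

*Item 2.* Let $\omega:=\Gamma/73$, $y=x\in\mathbb C$ and $u=\hat y$. Take

$$\dot x=\omega\Big[\Big(\imath-\frac1{64}\Big)x+\min\{|u-x|,|x|\}\frac{x}{|x|}\Big],$$

where the last term is zero at $x=0$. Since $|u-x|\le\|e\|$, we have $\|g\|=|\dot x|\le\omega\|e\|+1.1\,\omega|x|$. For $V=81\omega|x|^2$,

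$$\dot V\le81\omega^2\big(-|x|^2/64+64\|e\|^2\big).$$

As $81/64>1.1^2$, Assumption 1 holds with $L=\omega$ and $\gamma=72\omega$.

The argument of $x$ increases at rate $\omega$. Write $\hat y(t)=x(t-\vartheta(t))$, where $\vartheta$ is the age of the held sample. Then $|u-x|\ge|x|\,|\sin\omega\vartheta|$, so

$$\frac{d}{dt}\ln|x|\ge\omega\Big(-\frac1{64}+\omega\vartheta-\frac{(\omega\vartheta)^2}{2}\Big). \tag{13}$$

Extend the Bernoulli sequence to all integer slots. From slot $kK+d$, trace back to the latest good slot of link $d$, then to the latest preceding good slot of link $d-1$, and so on. The search ends in a slot $(k-A_k)K+1$.

The sequence $(A_k)$ is stationary and ergodic. Each $A_k$ is a sum of $d$ independent geometric variables, with total mean $\nu:=dq/p$ and variance $\nu/p\le\nu(1+\nu)$. Hence $\mathbf E(A_k+2)^2\le4(1+\nu)^2$.

Almost surely $A_k\le k$ for all large $k$. For those $k$, and for $t=(kK+d+sK)\tau$ with $0<s<1$,

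$$(A_k+s)K\tau\le\vartheta(t)\le(A_k+2)K\tau .$$

Our choice of $\tau$ gives $\omega K\tau(1+\nu)=1/8$. By the ergodic theorem, the long-run average of $\omega\vartheta$ is at least $1/16$, and that of $(\omega\vartheta)^2/2$ is at most $1/32$. So (13) yields $\liminf_{t\to\infty}t^{-1}\ln|x(t)|\ge\omega/64$. ∎

## 8. Conclusion

Under Assumptions 1 and 2, and with errors held at failures, the dropout threshold of [1] disappears for protocols that reset or forward errors. Dropouts instead shorten the transmission interval. For single-hop networks in the range (6), the worst-case factor has order $1+\sqrt\ell\,P_{\rm f}/P_{\rm s}$, and a linear plant attains it. A bound of better order must use more about the protocol than its contraction factor and Lipschitz constant.

For multi-hop networks we proved sharpness only on a line. Sharpness for general trees and the best numerical constants remain open.

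## Appendix A. Proof of Theorem 1

We apply the Riccati clock of Carnevale, Teel and Nešić [4], also used in [1], to the function $Y$ of Proposition 2. Let

$$\dot\phi=-4L\phi-2\gamma(1+\phi^2),\qquad\phi(0)=1/\sigma .$$

Since $2\phi\le1+\phi^2$, the time for $\phi$ to reach $\sigma$ is at least

$$\frac1{2(L+\gamma)}\int_\sigma^{1/\sigma}\frac{d\phi}{1+\phi^2}=\frac1{L+\gamma}\int_\sigma^1\frac{d\phi}{1+\phi^2}\ge\frac{1-\sigma}{2(L+\gamma)}=\tau^\circ .$$

Thus $\phi\in[\sigma,1/\sigma]$ on $[0,\tau_{\rm mati}]$. For $t\in(t_i,t_{i+1}]$, and for $t=0$ with $i=0$, define

$$w(t):=\frac{Y(i+1,e(t))}{2B},\qquad U(t):=V(x(t))+2\gamma\,\phi(t-t_i)\,w^2(t).$$

There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|z|)\le U\le\alpha_2(|z|)$.

**Step 1: Flows.** By Proposition 2, $w$ is $1$-Lipschitz in $e$ and $2w\ge(1+1/B)\|e\|$. So $\dot w\le\|g\|\le2Lw+H$ almost everywhere. Assumption 1 then gives

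$$\dot U\le-\varrho(x)-(H-2\gamma\phi w)^2+\gamma^2\big(\|e\|^2-4w^2\big)\le-\psi(z),$$

where $\psi(z):=\varrho(x)+2\gamma^2\|e\|^2/B$ is continuous and positive definite. In particular, there is no finite escape.

**Step 2: Jumps.** By (3), (4) and $\phi\ge\sigma$,

$$\mathbf E\big[U(t_i^+)\mid\mathfrak F_{i-1}\big]\le V(x(t_i))+2\gamma\sigma\,w^2(t_i)\le U(t_i).$$

**Step 3: Stability in probability.** By Steps 1 and 2, the sequence $U(0),U(t_1),U(t_1^+),U(t_2),\dots$ is a nonnegative supermartingale, and $U$ is nonincreasing between jumps. Hence

$$\mathbf P\Big\{\sup_{t\ge0}U(t)\ge\beta\Big\}\le\frac{U(0)}{\beta},\qquad \mathbf E\int_0^\infty\psi(z(t))\,dt\le U(0). \tag{A.1}$$

The first inequality proves item 1 of Definition 1.

**Step 4: Attractivity.** Fix $\varepsilon,\eta,\delta>0$, and let $|z(0)|\le\delta$. Put

$$\beta:=3\alpha_2(\delta)/\eta,\qquad \beta':=\eta\,\alpha_1(\varepsilon)/3 .$$

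By compactness, there is $\psi_0>0$ such that $\psi\ge\psi_0$ whenever $\beta'\le U\le\beta$. Let $J$ be the first $i\ge1$ with $U(t_i)\le\beta'$, and set $t_J=\infty$ if there is none. Let $T:=\tau_{\rm mati}+\beta/\psi_0$. Each of the following three events has probability at most $\eta/3$.

* The event $\sup U\ge\beta$. This follows from the first inequality in (A.1).
* The event that $\sup U<\beta$ and $t_J\ge T$. On it, $\beta'<U<\beta$ throughout $[0,T-\tau_{\rm mati}]$, so $\int_0^\infty\psi\ge\beta$. Apply Markov's inequality and the second inequality in (A.1).
* The event that $t_J<\infty$ and $\sup_{t\ge t_J}U\ge\alpha_1(\varepsilon)$. Apply the maximal inequality to the supermartingale started from $U(t_J)\le\beta'$.

Outside these events, $|z(t)|\le\varepsilon$ for all $t\ge T$. This proves item 2 of Definition 1. ∎
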